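\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\indct}[1]{\mathds{1}\left[#1\right]}
\newcommand{\bLo}[1]{\mathcal{L}^{0/1}_{#1}}
\newcommand{\rLo}[2]{\mathcal{L}^{#1}_{#2}}

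\title{Adversarially Robust Learning with Tolerance\\ against Unknown Threat Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a classifier can be made adversarially robust without knowing which perturbations it will face. The learner receives clean examples and a family of candidate threat models. It may abstain on perturbed inputs. It must be accurate on clean inputs and, for every member of the family, nearly as robust as the target hypothesis. As in the tolerant model of Ashtiani, Pathak and Urner, the target may be charged for slightly larger perturbations than the learner.

Our first result is a characterization that covers every hypothesis class and every family. Learning is possible if and only if the VC-dimension $v$ and a second combinatorial parameter, the star number $s$, are finite. In that case $\widetilde O(vs/\eps^2)$ samples suffice, even if the adversary picks a threat model for each test point after seeing the classifier. In terms of $v$, $s$ and $\eps$, this is optimal up to a logarithmic factor.

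Our second result concerns perturbations in an unknown norm on $\reals^d$, with unknown radius and tolerance $\gamma$. The star number is $\Theta(\log d/\sqrt\gamma)$ for the family of all $\ell_p$ norms and $d^{\Theta(1/\sqrt\gamma)}$ for the family of all symmetric norms. Without tolerance, even halfplanes cannot be learned against an unknown $\ell_p$ norm. For a known threat model, by comparison, VC classes can be learned at the optimal rate with no tolerance at all.
\end{abstract}

\section{Introduction}

Experiments have repeatedly shown that a model trained to resist one kind of perturbation remains vulnerable to others \citep{TB19,Kang19}. Robustness to $\ell_\infty$ attacks, for example, gives little protection against $\ell_1$ attacks. The attacker moves last and is not bound by the threat model that was used in training.

For a \emph{known} threat model, PAC theory now has a complete answer for VC classes. They are robustly learnable \citep{MHS19}, and the number of samples needed is the same as in standard learning \citep{Mon26,HS26}. These guarantees do not extend to a threat model that the learner was not told about.

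\citet{APU23} observed that a user rarely knows how large the perturbations are. They introduced \emph{tolerance}: the learner is evaluated at radius $r$ and the benchmark at radius $(1+\gamma)r$. Their learner is still given the metric and the radius. We take their motivation further and ask how much uncertainty about the perturbations a learner can handle, and what role tolerance plays in handling it.

{\bf Learning against a family of threat models.}
Following \citet{LPU23}, we describe the learner's knowledge by a family of threat models, and we let the classifier abstain. Abstaining on a clean input counts as an error. Abstaining on a perturbed input counts as detecting the attack. This option is needed: without it, even the choice between $\ell_1$ and $\ell_\infty$ forces a tolerance of order $\sqrt d$ (Section~\ref{sec:norms}). We do not assume that the target is perfectly robust to any member of the family. We ask for a single classifier that matches whatever robustness the target has, for all members at once.

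{\bf Stars.}
There is a simple obstacle to this goal. Suppose that a point $x$ has many possible perturbations $z_1,\dots,z_n$. One of them is an attack on $x$, and the others are rare but genuine examples of the opposite class. The learner has to classify most of the genuine ones and must not be fooled by the attack, but it can only tell them apart by seeing them in the sample. We call this configuration a \emph{star}. We prove that, for VC classes, large stars are the only obstacle. We then show that tolerance limits the size of stars for natural infinite families of norms.

\section{Our results}

Our algorithm forms a weighted vote of hypotheses that fit the data, and abstains unless the vote is nearly unanimous. The weights solve a zero-sum game. They are chosen so that, for most attacks on the training points, a minority large enough to block the vote has the correct label. The star number determines how large a minority can be guaranteed.

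\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:char}]
A class $\cH$ is learnable against a family $\F$ of threat models if and only if $v=\vc(\cH)$ and the star number $s=s(\cH,\F)$ are finite. In that case $\widetilde O(vs/\eps^2)$ samples suffice.
\end{theorem}

The theorem makes no structural assumption on $\cH$ or $\F$, and it applies with or without tolerance. Its upper bound also holds, with an additional error $O(\sqrt{s\eta})$, when the target has error $\eta$ on clean data. For families of norms we obtain a matching lower bound and compute the star number.

\begin{theorem}[Informal version of Theorems~\ref{thm:norms} and~\ref{thm:stars}]
Suppose that the adversary uses an unknown radius and an unknown norm from a family $\cN$ of norms on $\reals^d$. With tolerance $\gamma\le 1$, the worst-case sample complexity over classes of VC-dimension $v$ is $\widetilde\Theta(v\,s_\gamma(\cN)/\eps^2)$, where $s_\gamma(\cN)$ is as follows.
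\begin{center}
\upshape
\begin{tabular}{lcc}
\hline
Family $\cN$ & $\gamma=0$ & $\gamma>0$\\
\hline
all $\ell_p$ norms, $1\le p\le\infty$ & $\infty$ & $\Theta(\log d/\sqrt\gamma)$\\
all symmetric norms & $\infty$ & $d^{\Theta(1/\sqrt\gamma)}$\\
all norms & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

Thus, for any fixed tolerance, polynomially many samples give one classifier that competes with the target in every symmetric norm and at every radius. Tolerance was originally used to improve finite sample bounds, and that advantage disappeared with the results of \citet{Mon26} and \citet{HS26}. When the threat model is uncertain, it decides whether learning is possible at all.

\section{Related work}

\citet{APU23} proved a bound of $\widetilde O(vd\log(1+1/\gamma)/\eps^2)$ for tolerant learning in doubling dimension $d$. Simpler tolerant learners were given by \citet{BHKYC23} and \citet{APU25}. In all of these works the perturbation sets are known.

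The closest earlier work is that of \citet{LPU23}. They introduced learning with respect to a class of perturbation types, together with the loss for abstaining classifiers that we use. They gave sufficient conditions for learnability, such as the class being totally ordered by inclusion, and showed that abstention can be necessary. To our knowledge, no necessary and sufficient condition was known, and neither was the sample complexity for any of the three families above. \citet{MHS21} also study unknown perturbation sets, but their learner interacts with the attacker, whereas ours sees only clean data. \citet{BC21} and \citet{CU21} let the radius adapt to the distribution, in a known metric and for non-parametric methods.

Abstention has been used against unforeseen attacks in practice \citep{SHS20}. \citet{GKKM20} prove guarantees against arbitrary test inputs, provided that the learner is given those inputs in advance. \citet{BHPS23} study predictions that are certified to be correct under attack. The mass of the region where this is possible depends on the distribution.

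Our star number is a version, relative to a family of threat models, of the star number of \citet{HY15} and its centered variants \citep{Han24}. Our proofs borrow several ideas. Answering an opponent with its own mixed strategy is how stable lotteries are constructed in social choice \citep{CJMW19}, and the link between fractional domination and independent sets in digraphs appears in \citet{HLNT18}. The generalization step adapts the analysis of bagging by \citet{Mon26} and \citet{HS26} to thresholds close to unanimity, and uses the prefix averaging of \citet{ACSZ23}. Reducing symmetric norms to polynomially many shapes of vectors is due to \citet{ANNRW17}.

\section{Notations and setup}

Let $X$ be the domain, $Y=\{0,1\}$ and $Z=X\times Y$. Elements of $Z$ are called examples. A hypothesis class $\cH$ is a nonempty set of functions $X\to Y$. A learner may be randomized, and outputs a classifier $f:X\to Y\cup\{\bot\}$, where $\bot$ denotes abstention. We write $\bLo{P}(f)=\Pr_{(x,y)\sim P}[f(x)\ne y]$ and $[n]=\{1,\dots,n\}$. As is customary, we assume that the events we consider are measurable. This is automatic when $P$ has countable support. In upper bounds, VC-dimensions and star numbers are taken to be at least $1$, and $\eps,\delta<1/2$.

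\subsection{Tolerant learning against a family of threat models}

A \emph{perturbation type} is a map $\U:X\to2^X$ with $x\in\U(x)$ for all $x$. The adversarial loss is
\[
\ell^{\U}(f,x,y)=\indct{f(x)\neq y\ \text{ or }\ f(z)=1-y\text{ for some }z\in\U(x)},
\]
and $\rLo{\U}{P}(f)$ is its expectation under $P$. For classifiers that never abstain this is the usual adversarial loss. A \emph{threat model} is a pair $(\U,\V)$ of an actual and a reference perturbation type, with $\U(x)\subseteq\V(x)$ for all $x$. Throughout, $\F$ is a nonempty family of threat models.

\begin{definition}[Learning against a family]\label{def:learn}
The pair $(\cH,\F)$ is \emph{learnable} with $m(\eps,\delta)$ samples if for all $\eps,\delta$ there is a learner with the following guarantee. For every distribution $P$ over $Z$, every $h\in\cH$ with $\bLo{P}(h)=0$ and every $(\U,\V)\in\F$, its output $f$ on $m(\eps,\delta)$ i.i.d.\ examples satisfies, with probability at least $1-\delta$,
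\[
\bLo{P}(f)\le\eps\qquad\text{and}\qquad \rLo{\U}{P}(f)\le\rLo{\V}{P}(h)+\eps .
\]
In the \emph{tolerantly realizable setting}, the guarantee is required only when $\rLo{\V}{P}(h)=0$.
\end{definition}

The learner knows $\cH$ and $\F$, but not $(\U,\V)$.

\begin{definition}[Star number]\label{def:star}
A \emph{star} of size $n$ for $(\cH,\F)$ consists of an example $(x,y)$ and, for each $j\in[n]$, a hypothesis $h_j\in\cH$, a threat model $(\U_j,\V_j)\in\F$ and a \emph{tip} $z_j\in\U_j(x)$, such that
\[
\ell^{\V_j}(h_j,x,y)=0\qquad\text{and}\qquad h_j(z_l)=1-y\ \text{ for all }l\ne j .
\]
The star is \emph{strong} if moreover $\ell^{\V_j}(h_j,z_l,1-y)=0$ for all $l\neq j$. We denote by $s(\cH,\F)$ and $s^*(\cH,\F)$ the suprema of the sizes of stars and of strong stars.

A star for $\F$ alone consists of a point $x$, threat models $(\U_j,\V_j)\in\F$ and tips $z_j\in\U_j(x)$ with $z_l\notin\V_j(x)$ for all $l\ne j$. The supremum of their sizes is $s(\F)$.
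\end{definition}

Clearly $s^*(\cH,\F)\le s(\cH,\F)\le s(\F)$. If $\F$ consists of the balls of all radii in $L$ given metrics, then $s(\F)\le L$. The first two numbers can also be small because of $\cH$. For example, intervals on the line have $s(\cH,\F)\le2$ for every $\F$.

\subsection{Tolerant learning with an unknown norm}

Let $\cN$ be a nonempty family of norms on $X=\reals^d$, and let $\gamma\ge0$. The family $\F_\gamma(\cN)$ contains, for each norm in $\cN$ and each $r>0$, the threat model in which $\U(x)$ and $\V(x)$ are the closed balls around $x$ of radii $r$ and $(1+\gamma)r$. We write $s_\gamma(\cN)=s(\F_\gamma(\cN))$. Setting $u_j=z_j-x$ shows that this is the supremum of the sizes of collections of norms $\|\cdot\|_{(j)}\in\cN$ and nonzero vectors $u_j$ with
\begin{equation}\label{eq:normstar}
\|u_l\|_{(j)}>(1+\gamma)\|u_j\|_{(j)}\qquad\text{for all }l\ne j .
\end{equation}
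A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\section{The vote-and-abstain approach for unknown threat models}\label{sec:upper}

We will apply one algorithm in three settings, so we describe it in general terms. A \emph{scenario} $w$ consists of:
\begin{itemize}
\item a set $C_w\subseteq Z$ of examples that it approves, containing at most one of $(x,0)$ and $(x,1)$ for each $x$;
\item a set $N_w\subseteq C_w$ of examples that may occur as clean data;
\item for each $e\in N_w$, a set $R_w(e)\subseteq Z\setminus C_w$ of examples that must be rejected in order to protect $e$. For $e\notin N_w$ we put $R_w(e)=\emptyset$.
\end{itemize}
One should think of $C_w$ as the graph of the target, and of $R_w(x,y)$ as the perturbations of $x$ paired with the wrong label. The loss of a set $A\subseteq Z$ of accepted examples is
\[
\ell_w(A,e)=\indct{e\notin A\ \text{ or }\ R_w(e)\cap A\ne\emptyset}.
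\]

Fix a nonempty class $\W$ of scenarios. Its VC-dimension is that of $\{C_w:w\in\W\}$. A star for $\W$ consists of an example $e$, scenarios $w_j$ and examples $e'_j\in R_{w_j}(e)$, with $e'_l\in C_{w_j}$ for all $l\neq j$. The set $\cG$ of \emph{votes} is the closure, in the product topology of $[0,1]^Z$, of the convex hull of the functions $e\mapsto\indct{e\notin C_w}$. Thus $g(e)$ is the weight of the scenarios that object to $e$. Every vote satisfies $g(x,0)+g(x,1)\ge1$.

Given a budget $t\ge 0$, we say that $w$ \emph{fits} a multiset $T$ of examples if at most $t$ elements of $T$ lie outside $N_w$.

\begin{property}\label{prop:votes}
For parameters $m,t,a\geq 0$ and $0<\theta\le1/2$, every multiset $T=\{e_1,\dots,e_k\}$ with $k\le m$ is assigned a vote $g_T\in\cG$ such that, for every scenario $w$ that fits $T$,
\begin{enumerate}
\item[(i)] $\sum_{i\in[k]}g_T(e_i)\le t$;
\item[(ii)] $\sum_{i\in J}\bigl(4\theta-g_T(e'_i)\bigr)\le a$ for every $J\subseteq[k]$ and every choice of $e'_i\in R_w(e_i)$, $i\in J$.
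\end{enumerate}
\end{property}

\paragraph{The vote-and-abstain algorithm}
Algorithm~\ref{alg:vaa} averages these votes over all subsamples $S_I=\{e_i:i\in I\}$ of a prefix of the data, and accepts an example when the weight objecting to it is below $\theta$. It then takes a majority over prefixes. Since $\theta\le1/2$, each $A_j$ contains at most one of $(z,0)$ and $(z,1)$. The same then holds for $A$, so the output is well defined.

\begin{algorithm}
\caption{Vote and Abstain}\label{alg:vaa}
\begin{algorithmic}
\State {\bf Input:} Data $S=(e_1,\dots,e_m)$ with $m=2n$, threshold $\theta$, votes $g_T$ as in Property~\ref{prop:votes}.
\For{$j=n$ to $2n-1$}
\State Set $A_j=\{e\in Z:\ 2^{-j}\sum_{I\subseteq[j]}g_{S_I}(e)<\theta\}$
\EndFor
\State Let $A$ be the set of examples that belong to more than half of $A_n,\dots,A_{2n-1}$
\State {\bf Output:} $f$ defined by $f(z)=y$ if $(z,y)\in A$, and $f(z)=\bot$ if there is no such $y$
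\end{algorithmic}
\end{algorithm}

Our guarantee is stronger than Definition~\ref{def:learn} requires, because the threat model is quantified inside the probability.

\begin{theorem}\label{thm:upper}
Suppose that $v=\vc(\cH)$ and $s=s(\cH,\F)$ are finite. There is a learner that uses
\[
m=O\left(\frac{vs\ln(s/\eps)}{\eps^2}+\frac{\ln(1/\delta)}{\eps}\right)
\]
samples such that, for every $P$ and every $h\in\cH$ with $\bLo{P}(h)=0$, with probability at least $1-\delta$ its output satisfies
\begin{equation}\label{eq:strong}
\Pr_{(x,y)\sim P}\left[f(x)\ne y\ \text{ or }\ \ell^{\U}(f,x,y)>\ell^{\V}(h,x,y)\text{ for some }(\U,\V)\in\F\right]\le\eps .
\end{equation}
Moreover, for every $\eta>0$ there is a learner that uses $O\bigl(s(v\ln(s/\eps)+\ln(1/\delta))/\eps^2\bigr)$ samples and has the same guarantee for every $h\in\cH$ with $\bLo{P}(h)\le\eta$, with $\eps+256\sqrt{s\eta}$ on the right side of \eqref{eq:strong}.
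\end{theorem}

The proof rests on two lemmas. The first is the only place where the star number is used.

\begin{lemma}\label{lem:votes}
If every star for $\W$ has size at most $s$, then for all $m$, $t$ and $\theta$, Property~\ref{prop:votes} can be satisfied with $a=8s\theta^2m$.
\end{lemma}

\begin{proof}
Fix $T=\{e_1,\dots,e_k\}$. If no scenario fits $T$, any vote will do. Otherwise, let $\cG_T\subseteq\cG$ be the closed convex hull of the functions $\indct{\,\cdot\notin C_w}$ over the scenarios that fit $T$. This set is compact, and all its members satisfy (i).

Call $c=(w_c,J_c,(e'_{c,i})_{i\in J_c})$ a \emph{challenge} if $w_c$ fits $T$, $J_c\subseteq[k]$ and $e'_{c,i}\in R_{w_c}(e_i)$. Condition (ii) imposes one closed constraint for each challenge. By compactness it suffices to satisfy any finite set $K$ of them. For $b,c\in K$ let
\[
M(b,c)=\sum_{i\in J_c}\left(4\theta-\indct{e'_{c,i}\notin C_{w_b}}\right).
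\]
We need a distribution over $b$ for which $\Ex_b M(b,c)\le a$ for all $c$. By the minimax theorem, it is enough to show that $\sum_{b,c}\pi_b\pi_cM(b,c)\le a$ for every distribution $\pi$ on $K$.

Fix $i\in[k]$, and let $K_i=\{c:i\in J_c\}$ and $p_i=\pi(K_i)$. For $b,c\in K_i$ write $b\to c$ if $e'_{c,i}\notin C_{w_b}$. This relation is reflexive, because $R_w(e)$ is disjoint from $C_w$. A subset of $K_i$ with no arrow between distinct members is a star at $e_i$, so it has size at most $s$. Theorem~\ref{thm:ms} therefore gives $\sum_{b\to c}\pi_b\pi_c\ge p_i^2/(2s)$. Summing over $i$,
\[
\sum_{b,c}\pi_b\pi_cM(b,c)\le\sum_{i\in[k]}\left(4\theta p_i-\frac{p_i^2}{2s}\right)\le 8s\theta^2m. \qedhere
\]
\end{proof}

The second lemma transfers Property~\ref{prop:votes} from the sample to the distribution. It is proved in Appendix~\ref{app:gen}.

\begin{lemma}\label{lem:gen}
Suppose that $\W$ has VC-dimension at most $v$ and that Property~\ref{prop:votes} holds. Fix a distribution $P$ and a scenario $w$ that fits $S\sim P^m$ with probability at least $1-\delta/3$. Then with probability at least $1-\delta$, the set $A$ of Algorithm~\ref{alg:vaa} satisfies
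\[
\Ex_{e\sim P}\,\ell_w(A,e)\le\frac{64t+16a+160v\ln(10/\theta)}{\theta m}+\frac{16\ln(3/\delta)}{m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take one scenario for each $h\in\cH$. Let $C_h=N_h$ be the graph of $h$, and let
\[
R_h(x,y)=\left\{(z,1-y):\ z\in\U(x)\text{ for some }(\U,\V)\in\F\text{ with }\ell^{\V}(h,x,y)=0\right\}.
\]
This set is disjoint from $C_h$ since $\U(x)\subseteq\V(x)$, and it is empty when $h(x)\neq y$. The resulting class has VC-dimension $v$, and its stars are exactly those of Definition~\ref{def:star}. The left side of \eqref{eq:strong} is at most $\Ex_{e\sim P}\,\ell_h(A,e)$.

Apply Lemmas~\ref{lem:votes} and~\ref{lem:gen}, noting that $16a/(\theta m)=128s\theta$. For the first claim take $t=0$ and $\theta=\eps/(256s)$. Then $128s\theta=\eps/2$, and the remaining terms add up to at most $\eps/2$ for the stated $m$.

For the second claim take $t=2\eta m+2\ln(3/\delta)$ and $\theta=\max\{\eps/(256s),\sqrt{\eta/s}\}$. We may assume $\theta\le1/2$, as the claim is trivial otherwise. The number $D$ of mistakes of $h$ on $S$ has $\Ex\,2^D\le\e^{\eta m}$, so $\Pr[D>t]\le\delta/3$. Finally, $128\eta/\theta+128s\theta\le256\sqrt{s\eta}+\eps/2$, and the remaining terms add up to at most $\eps/2$ for the stated $m$.
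\end{proof}

{\bf Computational complexity of the learner.}
Our results concern sample complexity. The algorithm averages exponentially many votes, each of which solves a possibly infinite game. We do not claim that it can be implemented efficiently.

\section{Characterizing learnability through stars}\label{sec:char}

We now show that stars are a real obstacle, even for the weaker requirement of Definition~\ref{def:learn}.

\begin{lemma}\label{lem:lower}
Suppose that $(\cH,\F)$ has a star of size $n\ge2$. For $\eps<1/9$ and $\delta<1/12$, every learner needs more than $n/(32\eps)$ samples. If the star is strong, this also holds in the tolerantly realizable setting.
\end{lemma}

\begin{proof}
Let $P_j$ put mass $1-4\eps$ on $(x,y)$ and spread mass $4\eps$ evenly over the examples $(z_l,1-y)$, $l\neq j$, which are distinct. Then $\bLo{P_j}(h_j)=0$ and $\rLo{\V_j}{P_j}(h_j)\le4\eps$. The latter loss is $0$ if the star is strong.

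Choose $j\in[n]$ uniformly and run the learner on $m\le n/(32\eps)$ examples from $P_j$. Let $D=\{l:f(z_l)\ne1-y\}$. If $j\notin D$, then $\rLo{\U_j}{P_j}(f)\ge1-4\eps>5\eps$ and the learner fails. If $|D|>1+(n-1)/4$, then $\bLo{P_j}(f)>\eps$ and it fails as well.

By Markov's inequality, with probability at least $1/2$ the sample contains at most $n/4$ tips. Given such a sample and the output $f$, the index $j$ is uniform over at least $3n/4$ unseen tips. The conditional probability of success is therefore at most $(n+3)/(3n)\le5/6$. So for some $j$ the learner fails with probability at least $1/12$.
\end{proof}

\begin{theorem}\label{thm:char}
For every hypothesis class $\cH$ and every family $\F$, the pair $(\cH,\F)$ is learnable if and only if $\vc(\cH)<\infty$ and $s(\cH,\F)<\infty$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. Conversely, a learner for $(\cH,\F)$ becomes a realizable PAC-learner when $\bot$ is replaced by $0$, so $\vc(\cH)<\infty$ by Theorem~\ref{thm:vc}. Lemma~\ref{lem:lower} gives $s(\cH,\F)<\infty$.
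\end{proof}

In particular, we can identify the families that are harmless for all VC classes.

\begin{corollary}\label{cor:family}
Every class of finite VC-dimension is learnable against $\F$ if and only if $s(\F)<\infty$.
\end{corollary}

\begin{proof}
One direction follows from $s(\cH,\F)\le s(\F)$. Now let $s(\F)=\infty$. Deleting tips from a star leaves a star, so we can choose stars for $\F$ with pairwise disjoint sets of tips $T_2,T_3,\dots$, where $|T_n|=n$. Let $\cH$ consist of the functions that vanish exactly on $T_n\setminus\{z\}$, for some $n$ and some $z\in T_n$. Each of these stars is then a star for $(\cH,\F)$ with $y=1$. A shattered set must lie within one $T_n$, and no hypothesis has exactly one zero on three points of $T_n$. Hence $\vc(\cH)\le2$, while $(\cH,\F)$ is not learnable.
\end{proof}

The same argument characterizes the tolerantly realizable setting when the robust loss class has finite VC-dimension. This is the case, for example, when $\cH$ and $\F$ are semi-algebraic families with finitely many parameters.

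\begin{theorem}\label{thm:realizable}
Suppose that the sets $\{(x,y):\ell^{\V}(h,x,y)=0\}$, for $h\in\cH$ and $(\U,\V)\in\F$, form a class of finite VC-dimension. Then $(\cH,\F)$ is learnable in the tolerantly realizable setting if and only if $s^*(\cH,\F)<\infty$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:lower}. For sufficiency, take one scenario for each $w=(h,\U,\V)$. Let $C_w=N_w$ be the set in the statement, and let $R_w(x,y)=\U(x)\times\{1-y\}$ for $(x,y)\in N_w$. The stars of this class are the strong stars. Also, $\ell_w(A,(x,y))=\ell^{\U}(f,x,y)$ on $N_w$. Apply Lemmas~\ref{lem:votes} and~\ref{lem:gen} with $t=0$ and $\theta=\eps/(256s^*(\cH,\F))$.
\end{proof}

\section{Tight guarantees for learning with an unknown norm}\label{sec:norms}

For every family of norms, the bound of Theorem~\ref{thm:upper} is optimal up to its logarithmic factor. It improves by a factor of $1/\eps$ when the target is perfectly robust.

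\begin{theorem}\label{thm:norms}
Let $\cN$ be a family of norms on $\reals^d$, let $\gamma\ge0$ and $v\ge1$, and suppose that $s=s_\gamma(\cN)$ is finite.
\begin{enumerate}
\item[(a)] Every class of VC-dimension at most $v$ is learnable against $\F_\gamma(\cN)$ with $O\bigl(vs\ln(s/\eps)/\eps^2+\ln(1/\delta)/\eps\bigr)$ samples.
\item[(b)] For $\eps\le10^{-5}$ and $\delta\le1/100$, some such class requires $\Omega(vs/\eps^2)$ samples.
\item[(c)] In the tolerantly realizable setting, $O\bigl((vs\ln(2s)+\ln(1/\delta))/\eps\bigr)$ samples suffice for every such class.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper}, and part (b) is proved in Appendix~\ref{app:lower}.

For (c), take one scenario for each $w=(h,\|\cdot\|,r)$. Let $C_w$ be the graph of $h$, and let $N_w$ be the set of examples on which $h$ has no adversarial loss at radius $(1+\gamma)r$. For $(x,y)\in N_w$ let $R_w(x,y)=\{(x+u,1-y):\|u\|\le r\}$. By Lemma~\ref{lem:gen}, it suffices to establish Property~\ref{prop:votes} with $t=a=0$ and $\theta=1/(8s)$.

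Fix $T$. We want a vote $g\in\cG_T$ with $g(x+u,1-y)\ge1/(2s)$ whenever $(x,y)\in T$, the scenario $(h,\|\cdot\|,r)$ fits $T$, and $\|u\|\le r$. As in Lemma~\ref{lem:votes}, it is enough to treat finitely many tuples $(h_c,\|\cdot\|_{(c)},r_c,u_c)$. Write $b\to c$ if $\|u_c\|_{(b)}\le(1+\gamma)r_b$. This relation is reflexive, and a set with no arrow between distinct members is a star for $\F_\gamma(\cN)$. By Theorem~\ref{thm:ms} and the minimax theorem, there is a distribution over $b$ such that $\Pr_b[b\to c]\ge1/(2s)$ for every $c$. If $b\to c$, then $h_b(x+u_c)=y$ for all $(x,y)\in T$. So this distribution gives the required vote.
\end{proof}

It remains to compute star numbers. Let $\cN_{\ell}$, $\cN_{\rm sym}$ and $\cN_{\rm all}$ be the families of all $\ell_p$ norms ($1\le p\le\infty$), all symmetric norms and all norms on $\reals^d$. The following theorem is proved in Appendix~\ref{app:stars}.

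\begin{theorem}\label{thm:stars}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $\cH$ is the class of halfspaces, then $s(\cH,\F_0(\cN_\ell))=\infty$.
\item[(b)] For $0<\gamma\le1$ and $d\ge3$, we have $\ \dfrac{\ln(d-1)}{3\sqrt\gamma}\le s_\gamma(\cN_\ell)\le2+\dfrac{2(\ln d+2)}{\sqrt\gamma}$.
\item[(c)] For $0<\gamma\le1$ and $d\ge4/\gamma$, we have $\ \frac12\,d^{1/(24\sqrt\gamma)}\le s_\gamma(\cN_{\rm sym})\le d^{O(1/\sqrt\gamma)}$. The upper bound holds for all $d\geq 2$.
\item[(d)] For every $\gamma\ge0$, we have $s_\gamma(\cN_{\rm all})=\infty$.
\end{enumerate}
\end{theorem}

Combining this with Theorems~\ref{thm:char} and~\ref{thm:norms} gives the following.

\begin{corollary}\label{cor:lp}
Without tolerance, halfplanes in $\reals^2$ are not learnable against an unknown $\ell_p$ norm and radius. With tolerance $0<\gamma\le1$, every class $\cH$ over $\reals^d$ of finite VC-dimension is learnable against an unknown $\ell_p$ norm and radius, using $\widetilde O\left(\frac{\vc(\cH)\log d}{\sqrt\gamma\,\eps^2}\right)$ samples.
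\end{corollary}

\paragraph{Discussion of the role of tolerance}
The impossibility in Corollary~\ref{cor:lp} applies to all learners, including improper and randomized ones. It uses targets whose adversarial loss is at most $4\eps$ but not zero. When the target is perfectly robust, the reference balls of oppositely labeled points are disjoint. Hence $s^*(\cH,\F_\gamma(\cN))\le s_{1+2\gamma}(\cN)$, and perfect robustness already supplies a factor of two in slack. Explicit tolerance is what keeps learning possible once a small fraction of the data lies near the decision boundary.

\paragraph{Discussion of the role of abstention}
Consider just two threat models: $\ell_1$ with radius $\sqrt d$, and $\ell_\infty$ with radius $1$. Let $P$ be uniform on $(x_0,0)$ and $(x_1,1)$, where $x_0=(\sqrt d,0,\dots,0)$ and $x_1=(-1,\dots,-1)$. In both norms the distance between these points is $\sqrt d+1$ times the radius. So if $\gamma<(\sqrt d-1)/2$, then $P$ is tolerantly realizable by halfspaces in both models. The origin is a perturbation of $x_0$ in the first model and of $x_1$ in the second. A classifier that assigns it a label has loss at least $1/2$ in one of them. Characterizing the pairs $(\cH,\F)$ that are learnable without abstention remains open.

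\appendix

\section{Standard results}

\begin{theorem}[see \citealp{BEHW89}]\label{thm:vc}
A class that is PAC-learnable in the realizable setting has finite VC-dimension. A class of VC-dimension at most $v$ induces at most $(\e b/v)^v$ patterns on any $b\ge v\geq 1$ points.
\end{theorem}

\begin{theorem}[\citealp{MS65}]\label{thm:ms}
Let $\to$ be a reflexive relation on a finite set. Suppose that every subset with no arrow between distinct members has size at most $s$. Then all nonnegative weights $\pi$ satisfy $\sum_{b\to c}\pi_b\pi_c\ge(\sum_b\pi_b)^2/(2s)$.
\end{theorem}

The usual statement is for an undirected graph with independence number at most $s$. It bounds the sum of $\pi_b\pi_c$ over ordered pairs of equal or adjacent vertices from below by $(\sum_b\pi_b)^2/s$. Applying it to the symmetrization of $\to$ loses at most a factor of two.

\begin{theorem}[Ky Fan dominance; \citealp{Bha97}, Chapter IV]\label{thm:kyfan}
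Let $\Phi_u(k)$ be the sum of the $k$ largest absolute values of the coordinates of $u\in\reals^d$. If $\Phi_u(k)\le\Phi_{u'}(k)$ for all $k\in[d]$, then $\|u\|\le\|u'\|$ in every symmetric norm.
\end{theorem}

\begin{theorem}[\citealp{Bro76}]\label{thm:bron}
For $0<\alpha\le1$, the concave $1$-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into $\exp(O(1/\sqrt\alpha))$ parts of diameter at most $\alpha$ in the supremum norm.
\end{theorem}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

For a multiset $T=\{e_1,\dots,e_k\}$, let $\bar g_T=2^{-k}\sum_{I\subseteq[k]}g_{T_I}$ and $A_T=\{e:\bar g_T(e)<\theta\}$. We write $T^{-i}$ for $T$ with $e_i$ removed.

\subsection{A leave-one-out bound}

We claim that if $k\le m$ and $w$ fits $T$, then
\begin{equation}\label{eq:loo}
\sum_{i\in[k]}\ell_w(A_{T^{-i}},e_i)\le \Lambda:=\frac{8t+2a+20v\ln(10/\theta)}{\theta}.
\end{equation}

Let $I$ be a uniformly random subset of $[k]$. Fix a set $B\subseteq[k]$ of size $b\ge v$ and examples $p_i\in Z$ for $i\in B$. For $g\in\cG$ let
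\[
\Delta(g)=\sum_{i\in B\cap I}g(p_i)-2\sum_{i\in B\setminus I}g(p_i).
\]
If $g$ is a fixed $\{0,1\}$-valued function, then $\Ex\,(3/2)^{\Delta(g)}\le1$, because $\frac12(\frac32+\frac49)\le1$. The function $\Delta$ is linear, so its maximum over $\cG$ is attained at one of at most $(\e b/v)^v$ binary patterns. By Jensen's inequality,
\begin{equation}\label{eq:offset}
\Ex\max_{g\in\cG}\Delta(g)\le\frac{v\ln(\e b/v)}{\ln(3/2)}\le\frac52\,v\ln(\e b/v).
\end{equation}
The same bound holds with $I$ and its complement exchanged. We will use \eqref{eq:offset} for $g=g_{T_I}$. Note that $w$ fits every $T_I$, and that
\[
\Ex\sum_{i\in B\setminus I}g_{T_I}(p_i)=\frac12\sum_{i\in B}\bar g_{T^{-i}}(p_i).
\]

First let $B=\{i:e_i\notin A_{T^{-i}}\}$ and $p_i=e_i$. The sum over $B\setminus I$ has expectation at least $\theta b/2$. The sum over $B\cap I$ is at most $t$ by Property~\ref{prop:votes}(i). If $b\ge v$, the exchanged form of \eqref{eq:offset} gives $\theta b/2-2t\le\frac52v\ln(\e b/v)$.

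Next let $B=\{i:R_w(e_i)\cap A_{T^{-i}}\neq\emptyset\}$, and pick $p_i$ in this intersection. These choices do not depend on $I$. The sum over $B\setminus I$ has expectation at most $\theta b/2$. The sum over $B\cap I$ is at least $4\theta|B\cap I|-a$ by Property~\ref{prop:votes}(ii), so its expectation is at least $2\theta b-a$. If $b\ge v$, then \eqref{eq:offset} gives $\theta b-a\le\frac52v\ln(\e b/v)$.

In both cases $\theta b\le c+5v\ln(\e b/v)$, with $c=4t$ and $c=a$ respectively. The inequality $\ln(\e x)\le x$ at $x=\theta b/(10v)$ gives $5v\ln(\e b/v)\le\theta b/2+5v\ln(10/\theta)$. Hence $b\le(2c+10v\ln(10/\theta))/\theta$, and this is also true when $b<v$. Adding the two bounds proves \eqref{eq:loo}.

\subsection{From leave-one-out to high probability}

This step follows \citet{ACSZ23}. For $n<j\le2n$ let $\xi_j=\ell_w(A_{j-1},e_j)$ and $q_j=\Ex_{e\sim P}\,\ell_w(A_{j-1},e)$.

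Given $e_1,\dots,e_{j-1}$, the expectation of $2^{-\xi_j}$ is $1-q_j/2\le\e^{-q_j/2}$. Thus $\Ex\prod_j2^{-\xi_j}\e^{q_j/2}\le1$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
\tfrac12\textstyle\sum_jq_j\le\ln2\cdot\sum_j\xi_j+\ln(3/\delta).
\]

Now condition instead on the multiset $\{e_1,\dots,e_j\}$ and on $e_{j+1},\dots,e_{2n}$. This determines $\xi_{j+1},\dots,\xi_{2n}$ and the event $\mathcal E$ that $w$ fits $S$. It leaves $e_j$ uniformly distributed in the multiset. On $\mathcal E$, the conditional expectation of $2^{\xi_j}$ is therefore at most $1+\Lambda/n$ by \eqref{eq:loo}. Applying this for $j=n+1,\dots,2n$ in turn gives $\Ex\bigl[\mathds 1_{\mathcal E}\,2^{\sum_j\xi_j}\bigr]\le\e^{\Lambda}$. Since $\Pr[\mathcal E]\ge1-\delta/3$, with probability at least $1-2\delta/3$ we have $\ln2\cdot\sum_j\xi_j\le\Lambda+\ln(3/\delta)$.

Together, with probability at least $1-\delta$, we get $\sum_jq_j\le2\Lambda+4\ln(3/\delta)$. If $\ell_w(A,e)=1$, then at least half of the sets $A_n,\dots,A_{2n-1}$ have loss $1$ at $e$. So
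\[
\Ex_{e\sim P}\,\ell_w(A,e)\le\frac2n\sum_jq_j\le\frac{8\Lambda+16\ln(3/\delta)}m ,
\]
which is the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:norms}(b)}\label{app:lower}

Take norms and vectors satisfying \eqref{eq:normstar} for $j\in[s]$. Rescaling a norm does not change its collection of balls, so we may assume $\|u_j\|_{(j)}=1$. Let $K=\bigcup_j\{u:\|u\|_{(j)}\le1+\gamma\}$. Pick a vector $o$ with $(o+K)\cap K=\emptyset$, and let $\rho=\max_j\|o\|_{(j)}$. Then $\rho>1+\gamma$. Set
\[
k=\left\lfloor\frac1{880\eps}\right\rfloor\ge100,\qquad n=\left\lfloor\frac{2ksv}5\right\rfloor\ge40,\qquad N=kn,\qquad \kappa=\frac1{40k}.
\]
We show that more than $N/2=\Omega(vs/\eps^2)$ samples are needed.

\paragraph{The class}
There are $N$ \emph{cells}, $n$ on each \emph{level} $b\in[k]$. A cell on level $b$ has a \emph{center} $x$, tips $x+\rho^bu_l$ for $l\in[s]$, and a \emph{guard} $x+\rho^bo$. Place the centers so that the regions $x+\rho^b(K\cup(o+K))$ are pairwise disjoint.

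For $b\in[k]$, $j\in[s]$ and a set $E$ of fewer than $v$ cells on level $b$, define $h_{b,j,E}$ as follows. It is $0$ on the set $x+\rho^{b'}(o+K)$ for every cell, where $x$ is the center and $b'$ the level of the cell. It is $0$ on all tips except the $j$-th tips of the level-$b$ cells outside $E$. It is $1$ elsewhere.

These hypotheses differ only on tips. A shattered set must admit the all-ones pattern, so it consists of tips with a common level and index. On $v+1$ such tips, no hypothesis has exactly $v$ zeros. So the VC-dimension is at most $v$.

\paragraph{The distribution}
Each cell is independently \emph{plain} with probability $1-\kappa$. Otherwise it is \emph{marked} with a uniformly random $l\in[s]$. The distribution $P$ picks a uniformly random cell. With probability $1/2$ it returns the guard with label $0$. Otherwise it returns the center with label $1$ if the cell is plain, and the $l$-th tip with label $0$ if the cell is marked with $l$.

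Independently choose $(b,j)\in[k]\times[s]$ uniformly. The threat model $(\U,\V)$ has norm $\|\cdot\|_{(j)}$ and radius $\rho^b$. Let $E$ be the set of level-$b$ cells marked with $j$. Then $\Pr[|E|\ge v]\le n\kappa/(sv)\le1/100$. When $|E|<v$, the target $h=h_{b,j,E}$ has $\bLo{P}(h)=0$.

Suppose that a learner satisfies Definition~\ref{def:learn} with $m\le N/2$ samples. Then with probability at least $49/50$, we have $|E|<v$ and its output $f$ meets both requirements. Call this event \emph{success}.

\paragraph{Consequences of success}
Let $Q$ be the fraction of cells that are marked. Let $F$ be the $P$-mass of the centers of plain level-$b$ cells whose $j$-th tip is labeled $0$ by $f$. Let $G$ be the $P$-mass of the tips that are not labeled $0$ by $f$. We always have $F\le1/(2k)$ and $G\le Q/2$.

On a plain cell of level at least $b$, the target has no $\V$-loss. Indeed, it is $0$ on the reference ball of the guard, and the only tip that can lie in the reference ball of the center is the $j$-th tip of a level-$b$ cell, which it labels $1$. On these cells $f$ has $\U$-loss at least $F$ in total.

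On a plain cell of level below $b$, the center and the guard are within distance $\rho^b$. If $f$ has no $\U$-loss on one of these two equally likely examples, then it has a binary loss on the other. Therefore
\[
\rLo{\U}{P}(f)-\rLo{\V}{P}(h)\ge F-\bLo{P}(f)-Q .
\]
So success implies $F\le Q+2\eps$ and $G\le\eps$. We have $\Ex Q=\kappa$ and $\Ex Q^2\le\kappa^2+\kappa/N\le2\kappa^2$. Using the Cauchy--Schwarz inequality on the complement of success,
\begin{equation}\label{eq:FG}
\Ex F\le\kappa+2\eps+\frac1{100k},\qquad \Ex G\le\eps+\frac12\sqrt{\frac{2\kappa^2}{50}}=\eps+\frac\kappa{10}.
\end{equation}

\paragraph{Unsampled cells}
Pick a uniformly random cell and a uniformly random tip of it. Let $q$ be the probability that the cell is not sampled and $f$ labels the tip $0$. Let $q'$ be the probability that the cell is not sampled and $f$ does not label the tip $0$. Then $q+q'\ge1-m/N\ge1/2$.

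Given that a cell is not sampled, its mark is independent of $f$. The pair $(b,j)$ is independent of the marks, the sample and $f$. Hence
\[
\Ex F\ge\frac{(1-\kappa)q}{2k}\ge\frac q{4k}\qquad\text{and}\qquad\Ex G\ge\frac{\kappa q'}2 .
\]
By \eqref{eq:FG}, $q\le0.14+8k\eps$ and $q'\le0.2+80k\eps$. Since $k\eps\le1/880$, this gives $q+q'\le0.44$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:stars}}\label{app:stars}

Let $\lambda=\ln(1+\gamma)$, so that $\lambda\ge\gamma/2$ for $\gamma\le1$. We write $H(q)$ for the entropy, in nats, of a probability vector $q$.

\subsection{Lower bounds for $\ell_p$ norms}

Fix a positive probability vector $q\in\reals^d$ and let $\xi_i=\ln q_i+H(q)$. Then $\sum_iq_i\xi_i=0$. For $t\in(0,1]$ define
\[
u^t=(\e^{t\xi_i})_{i\in[d]},\qquad \nu^t=(q_i\e^{-t\xi_i})_{i\in[d]},\qquad r_t=\|u^t\|_{1/t}=\e^{tH(q)} .
\]
Since $\nu^t_i=q_i^{1-t}/r_t$, H\"older's inequality gives $\langle\nu^t,z\rangle\le\|z\|_{1/t}/r_t$. So the halfspace $h_t(z)=\indct{\langle\nu^t,z\rangle\le1+\gamma}$ equals $1$ on the $\ell_{1/t}$ ball of radius $(1+\gamma)r_t$ around the origin. A set of values of $t$ therefore gives a star at the example $(0,1)$, with tips $u^t$, provided that all distinct $t,t'$ in it satisfy
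\[
\langle\nu^t,u^{t'}\rangle=\sum_iq_i\e^{(t'-t)\xi_i}>1+\gamma .
\]
If $\gamma=0$ and $q$ is not uniform, this holds for all $t\ne t'$ by strict convexity. This proves (a).

For $d\ge3$ take $q=\bigl(\frac12,\frac1{2(d-1)},\dots,\frac1{2(d-1)}\bigr)$. The sum then equals $\cosh\bigl(\frac12(t'-t)\ln(d-1)\bigr)$. Since $\cosh x\ge1+x^2/2$, it exceeds $1+\gamma$ when $|t'-t|\ge3\sqrt\gamma/\ln(d-1)$. This proves the lower bound in (b).

\subsection{Upper bound for $\ell_p$ norms}

Let $L=\ln d$. For $u\ne0$ and $\sigma\in(0,1]$, put $p=1/\sigma^2$, $\psi_u(\sigma)=\ln\|u\|_p$ and $q_i=|u_i|^p/\|u\|_p^p$. Differentiating gives
\[
\psi_u'(\sigma)=2\sigma H(q),\qquad \psi_u''(\sigma)=2H(q)+4\operatorname{Var}_{i\sim q}(\ln q_i).
\]
We have $0\le H(q)\le L$. Also $\Pr_{i\sim q}[\ln(1/q_i)>L+x]\le\e^{-x}$ for $x\geq 0$, so the second moment of $\ln q_i$ is at most $L^2+2L+2$. Hence $0\le\psi_u'\le2L$ and $\psi_u''\le\beta:=4L^2+10L+8$.

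The exponents in a star \eqref{eq:normstar} are distinct. Discard $p=\infty$ if it occurs, and order the remaining ones so that $\sigma_1<\dots<\sigma_n$. Let $\mu_j=\psi_{u_j}(\sigma_j)$, $\tau_j=\psi'_{u_j}(\sigma_j)$ and $\Delta_j=\sigma_{j+1}-\sigma_j$. By \eqref{eq:normstar} and Taylor's theorem,
\begin{align*}
\mu_{j+1}+\lambda&<\psi_{u_j}(\sigma_{j+1})\le\mu_j+\tau_j\Delta_j+\beta\Delta_j^2/2,\\
\mu_j+\lambda&<\psi_{u_{j+1}}(\sigma_j)\le\mu_{j+1}-\tau_{j+1}\Delta_j+\beta\Delta_j^2/2 .
\end{align*}
Adding these and dividing by $\Delta_j$ gives $2\lambda/\Delta_j\le\tau_j-\tau_{j+1}+\beta\Delta_j$. Since $\sum_j\Delta_j\le1$, we have $\sum_j1/\Delta_j\ge(n-1)^2$. Summing over $j<n$,
\[
2\lambda(n-1)^2\le2L+\beta\le4(L+2)^2 .
\]
Thus $n\le1+2(L+2)/\sqrt\gamma$, which completes the proof of (b).

\subsection{Upper bound for symmetric norms}

For $u\neq0$, extend $\Phi_u$ from Theorem~\ref{thm:kyfan} to $[0,\infty)$ by setting $\Phi_u(0)=0$, interpolating linearly, and keeping it constant after $d$. It is concave and nondecreasing. For $0\le i<\lceil\log_2d\rceil$, the function
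\[
x\mapsto\frac{\Phi_u(2^i(1+x))}{\Phi_u(2^i)}-1
\]
maps $[0,1]$ to $[0,1]$ and is concave. It is $1$-Lipschitz, because the slope of $\Phi_u$ beyond $2^i$ is at most $\Phi_u(2^i)/2^i$.

The \emph{signature} of $u$ records two things for each $i$: the part containing this function in the partition of Theorem~\ref{thm:bron} with $\alpha=\lambda/2$, and the integer $\lfloor(2/\lambda)\ln(\Phi_u(2^i)/\Phi_u(1))\rfloor$. The first integer is $0$, and each integer leaves at most $2+2/\lambda$ possibilities for the next. So there are $\exp(O(\log d/\sqrt\lambda))=d^{O(1/\sqrt\gamma)}$ signatures.

Suppose that $u$ and $u'$ have the same signature, with $\Phi_u(1)\le\Phi_{u'}(1)$. For every $k\in[d]$, the numbers $\ln(\Phi_u(k)/\Phi_u(1))$ and $\ln(\Phi_{u'}(k)/\Phi_{u'}(1))$ differ by at most $\lambda/2+\lambda/2$. So $\Phi_u(k)\le(1+\gamma)\Phi_{u'}(k)$. By Theorem~\ref{thm:kyfan}, $\|u\|\le(1+\gamma)\|u'\|$ in every symmetric norm. The vectors of a star therefore have distinct signatures, which proves the upper bound in (c).

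\subsection{Lower bounds for symmetric norms and for all norms}

Let $k_1=\lceil1/\sqrt\gamma\rceil$ and $k_{i+1}=\lceil\e^{3\sqrt\gamma}k_i\rceil$. Let $M$ be the largest index with $k_M\le d$. We have $k_1\le\sqrt d$ and $k_{i+1}\le(\e^{3\sqrt\gamma}+\sqrt\gamma)k_i\le\e^{4\sqrt\gamma}k_i$. Hence $M\ge\ln d/(8\sqrt\gamma)$.

For each $J\subseteq[M]$ of size $\lceil M/2\rceil$, set $\Psi_J(0)=0$ and
\[
\Psi_J(k)=\min_{i\in J}\frac{k+k_i}{2\sqrt{k_i}}=\sqrt k\,\min_{i\in J}\cosh\left(\tfrac12\ln\tfrac k{k_i}\right)\qquad\text{for }k\in[d].
\]
The increments of $\Psi_J$ are positive and nonincreasing. They form a vector $u_J$ with $\Phi_{u_J}=\Psi_J$ on $[d]$. The norm $\|z\|_{(J)}=\max_{k\in[d]}\Phi_z(k)/\Psi_J(k)$ is symmetric, and $\|u_J\|_{(J)}=1$.

For $J'\ne J$ of the same size, pick $i\in J\setminus J'$. Then $\Psi_J(k_i)=\sqrt{k_i}$, while $\Psi_{J'}(k_i)\ge\sqrt{k_i}\cosh(\frac32\sqrt\gamma)>(1+\gamma)\sqrt{k_i}$. So $\|u_{J'}\|_{(J)}>1+\gamma$, and we obtain a star of size
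\[
\binom M{\lceil M/2\rceil}\ge2^{(M-1)/2}\ge\tfrac12\,d^{1/(24\sqrt\gamma)} .
\]
This completes the proof of (c).

For (d), fix $\rho>1+\gamma$. For $j\geq 1$ let $u_j=(\rho^j,\rho^{-j},0,\dots,0)$ and $\|z\|_{(j)}=\max\{\rho^{-j}|z_1|,\rho^j|z_2|,|z_3|,\dots,|z_d|\}$. Then $\|u_l\|_{(j)}=\rho^{|l-j|}$, so \eqref{eq:normstar} holds for all $l\ne j$. \qed

\end{document}
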